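# A CRITICAL POPULATION SIZE FOR EXACT NASH EQUILIBRIA IN INTEGRAL CONTROL BASED LOAD COORDINATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kizilkale, Salhab and Malhamé steer the mean temperature of a pool of space heaters through a cost coefficient, the pressure, equal to the absolute value of the integrated tracking error. Their mean field analysis treats each heater as negligible, although an integrator accumulates even a small influence. We study exact open-loop Nash equilibria of the $N$-heater game, with one heater type and a linear integrator. They are governed by an explicit population size $N_c$, which is about 33,000 for the parameters originally used to simulate 200 heaters. With or without noise, an equilibrium can settle with a positive integrator only if $N>N_c$, and its expected limiting pressure is then at most $1-N_c/N$ times the mean field value. Without noise and for $N<N_c$, every equilibrium that settles with a nonnegative integrator switches the pressure off in finite time. The mean temperature crosses the target infinitely often before that time and equals it afterwards. An explicit inequality rules out negative limits. For patient, noise-free heaters, under a small gain condition uniform in $N$, we construct such an equilibrium for every division of the effort in an explicit set.

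## 1. Introduction

Electric heating loads store energy, and an aggregator who coordinates enough of them can offset fluctuations of wind and solar generation. Mean field games (MFGs) [8,12] offer a decentralized way of doing so. In the scheme of Kizilkale, Salhab and Malhamé [11], each heater pays for its distance to a comfort limit. The coefficient of this penalty, which we call the *pressure*, is the absolute value of the integrated error between the mean temperature and a target. Those authors prove that the infinite population game has an equilibrium, obtain $\epsilon$-Nash strategies for large pools, and compute approximate equilibria that reach the target. Related MFG designs treat constrained inputs [14] and an inverse Nash formulation [13].

The mean field approximation assumes that one heater cannot move the pressure. An integrator makes this doubtful, since an influence of order $1/N$ has an effect of order one after a time of order $N$. With the data of [11], a single heater that cools by one degree for nine hours shifts the integral by the whole steady state pressure. Its discounting horizon is a thousand hours.

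In this paper we ask: *how large must the pool be before a heater is negligible to the integrator, and what do exact Nash equilibria look like below that size?* We consider open-loop equilibria, one heater type and a linear integrator. Let $\mu$ be the integral gain, $\delta$ the discount rate, $y$ the target, $z$ the comfort limit and $q^*$ the mean field steady state pressure. The relevant size is
$$N_c=\frac{\mu\,(y-z)}{2\,\delta\,q^*}.\tag{1}$$

- With or without noise, an equilibrium that settles with a positive integrator has expected limiting pressure at most $(1-N_c/N)q^*$. The exact value is given in Theorem 3.
- Without noise and for $N<N_c$, every equilibrium that settles with a nonnegative integrator extinguishes the pressure in finite time, after infinitely many oscillations. The heaters then hold the target exactly, with no penalty being applied. This holds at every gain, and an explicit inequality excludes negative limits (Theorem 5).
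- For patient, noise-free heaters and under a small gain condition, such equilibria exist and realize every division of the effort in an explicit set (Theorem 7). For equal initial temperatures and limits that respect the comfort bound, $N_c$ is the exact threshold as the gain tends to zero (Remark 8).

These results are consistent with the $\epsilon$-Nash theorem of [11], where $\mu$ and $\delta$ are fixed as $N\to\infty$.

The closest earlier idea comes from environmental economics. Karp and Livernois [10] study a tax that is adjusted according to the gap between emissions and a target, and find that strategic firms depress its open-loop steady state; see also [9]. The reduction of pressure in Theorem 3 is the counterpart of their effect. Multiple divisions of the effort at a threshold are familiar from public good games [1]. For a single optimizer, finite time arrival with infinitely many oscillations goes back to Fuller [5,15] and, for an absolute value cost, to Berkovitz and Pollard [2]. Finite time turnpikes caused by nonsmooth costs are studied in [7], and the idea of proving compact support for higher order equations by energy estimates is taken from Bernis [3]. Turnpike estimates for open-loop $N$-player games under displacement monotonicity are given in [4].

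Here the costs are nonsmooth and need not be convex in a player's own control. To our knowledge, exact finite population equilibria of this game have not been studied before. The main technical steps are an extinction time estimate with constants independent of $N$, and a test of global optimality for the nonconvex best response problem.

Section 2 sets up the game. Section 3 describes the equilibria that settle, and Section 4 constructs equilibria. Section 5 evaluates the results on the data of [11], and Section 6 concludes. Proofs are in the appendices.

We use the following notation. A bar denotes an average over heaters, as in $\bar x=\frac1N\sum_ix_i$ and $\overline{x^2}=\frac1N\sum_ix_i^2$. A prime denotes a time derivative. The set $\operatorname{Sgn}(Q)$ is $\{Q/|Q|\}$ for $Q\ne0$ and $[-1,1]$ for $Q=0$. Its least and greatest elements are $\operatorname{sgn}_-Q$ and $\operatorname{sgn}_+Q$.

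## 2. FINITE POPULATION SPACE HEATER MODEL

### 2.1 The Collective Target Tracking Game

We use the game of [11, Section 2] with $g(x)=\mu x$. For $1\le i\le N$,
$$\mathrm dx_i=[-a(x_i-x_i^0)+bu_i]\,\mathrm dt+\sigma\,\mathrm dW_i,\qquad x_i(0)=x_i^0,$$
where the $W_i$ are independent Wiener processes. Heater $i$ minimizes
$$J_i=\mathbb E\int_0^\infty e^{-\delta t}\Big[\frac{q}2(x_i-z)^2+\frac{q^{x_0}}2(x_i-x_i^0)^2+\frac r2u_i^2\Big]\mathrm dt,\qquad q(t)=\Big|\mu\int_0^t(\bar x-y)\Big|.$$
The following assumption holds throughout.

**A1:** The constants $a,b,r,q^{x_0},\delta,\mu>0$ and $\sigma\ge0$ are common to all heaters. The initial temperatures $x_i^0>z$ are given numbers, and $z<y<\bar x^0$.

As in [11], a control is admissible if it is progressively measurable for the joint filtration and $\mathbb E\int_0^\infty e^{-2\delta t/3}u_i^2\,\mathrm dt<\infty$. When $\sigma=0$ we take controls to be deterministic. Equilibria are open-loop: a deviation leaves the other control processes unchanged. An equilibrium is *strict* if each control is the unique best response.

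### 2.2 Normalization

Put
$$A=a(a+\delta)+\frac{b^2q^{x_0}}r,\qquad m=\frac{b^2\mu(y-z)}{rA^{3/2}},\qquad d=\frac{\bar x^0-y}{y-z}.$$
The mean field pressure that holds the target is $q^*=rAd/b^2$ [11, Section 4].

We measure time in units of $A^{-1/2}$, and temperature from $z$ in units of $y-z$. We also rescale controls and costs, and keep the same letters. In particular $a$ and $\delta$ now stand for $a/\sqrt A$ and $\delta/\sqrt A$. The game becomes
$$\begin{aligned}
\mathrm dx_i&=[-a(x_i-x_i^0)+u_i]\,\mathrm dt+\sigma\,\mathrm dW_i,\qquad Q'=m(\bar x-1),\quad Q(0)=0,\\
J_i&=\frac12\,\mathbb E\int_0^\infty e^{-\delta t}\big[|Q|x_i^2+k(x_i-x_i^0)^2+u_i^2\big]\mathrm dt,\qquad k=1-a(a+\delta).
\end{aligned}\tag{2}$$
The comfort limit is $0$, the target is $1$, and $\bar x^0=1+d$. We call $Q$ the *integrator*. The pressure is $|Q|$, and its mean field value is $d$. Finally, set
$$\kappa=\frac mN,\qquad \theta=\frac{\kappa}{2\delta}.$$
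Then (1) reads $N_c=m/(2\delta d)$, and $\theta=dN_c/N$. Thus $N<N_c$ if and only if $\theta>d$.

**Definition 1.** A Nash equilibrium *settles* at $(\xi,Q_\infty)$ if $(x_1,\dots,x_N,Q)(t)$ has third moments bounded in $t$ and converges in law to $(\xi_1,\dots,\xi_N,Q_\infty)$ as $t\to\infty$. For $\sigma=0$ this is ordinary convergence.

## 3. STEADY STATE ANALYSIS

The results of this section hold at every gain. They are proved in Appendix B.

### 3.1 The Shadow Price of the Integrator

**Lemma 2.** *In a Nash equilibrium that settles, there is for each $i$ a measurable process $s_i\in\operatorname{Sgn}(Q)$ such that $X_i=\mathbb Ex_i$ satisfies*
$$\begin{aligned}
X_i''-\delta X_i'&=X_i-x_i^0+\mathbb E[|Q|x_i]+P_i,\\
P_i(t)&=\frac\kappa2\int_t^\infty e^{-\delta(\tau-t)}\,\mathbb E[s_ix_i^2](\tau)\,\mathrm d\tau .
\end{aligned}\tag{3}$$

The term $P_i$ prices the effect of heater $i$ on all future pressure. It is absent from the mean field equations. Its natural size is $\theta$, which is proportional to $1/(N\delta)$.

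**Theorem 3.** *Let $\sigma\ge0$, let a Nash equilibrium settle at $(\xi,Q_\infty)$, and put $V=\frac1N\sum_i\mathbb E(\xi_i-1)^2$. The following statements hold:*

*i. $\mathbb E[\bar\xi\mid Q_\infty]=1$, and for every $i$,*
$$\theta\,\mathbb E[\xi_i^2\operatorname{sgn}_-Q_\infty]\le x_i^0-\mathbb E[(1+|Q_\infty|)\xi_i]\le\theta\,\mathbb E[\xi_i^2\operatorname{sgn}_+Q_\infty].\tag{4}$$

*ii. If $Q_\infty>0$ almost surely, then $N>N_c$ and*
$$\mathbb EQ_\infty=d\Big(1-(1+V)\frac{N_c}N\Big).$$

*iii. In all cases, $\mathbb P(Q_\infty\le0)\ge\frac12\,(1-N/N_c-V)$.*

### 3.2 Extinction Theorem

**Definition 4.** Let $\sigma=0$. An equilibrium has *chattering extinction* at time $T\in(0,\infty)$ if $Q(t)=0$ and $\bar x(t)=1$ for all $t\ge T$, while $Q$ and $\bar x-1$ each take both signs in every left neighborhood of $T$.

**Theorem 5.** *Let $\sigma=0$, and let a Nash equilibrium settle at $(\xi,Q_\infty)$. The following statements hold:*

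*i. If $N<N_c$ and $Q_\infty\ge0$, the equilibrium has chattering extinction.*

*ii. If $7\theta>1+d+\delta^2/4$, then $Q_\infty\ge0$.*

*iii. If $N>N_c$, all $x_i^0$ are equal and all $\xi_i\ge0$, then $Q_\infty\neq0$.*

*In particular, if $N<N_c$ and $6d\ge1+\delta^2/4$, every equilibrium that settles has chattering extinction.*

After time $T$ no pressure is applied, yet the pool stays below its preferred mean temperature. A heater that warmed up would restart the integrator, and this would cost it at least as much as it gains.

## 4. EXISTENCE OF EXACT NASH EQUILIBRIA

Condition (3) is only necessary, because $J_i$ need not be convex. The results below concern global best responses, and are proved in Appendix C.

We first consider the game *restarted* from a state $(\xi,Q_\infty)$. This is (2) with $x_i(0)=\xi_i$ and $Q(0)=Q_\infty$, the constants $x_i^0$ in the drift and the cost being unchanged.

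**Proposition 6.** *Let $\sigma=0$, with arbitrary gain. Suppose that $\xi_i>0$, $\bar\xi=1$, $Q_\infty\ge0$, and that for each $i$,*
$$x_i^0=(1+Q_\infty)\xi_i+\theta s_i\xi_i^2\quad\text{for some }s_i\in[0,1]\cap\operatorname{Sgn}(Q_\infty).$$
*Then remaining at $(\xi,Q_\infty)$ is a strict Nash equilibrium of the restarted game. For equal $x_i^0$, this applies for every $N$ to $\xi_i\equiv1$ and $Q_\infty=d\,(1-N_c/N)^+$.*

The next theorem reaches the zero pressure states from the original initial condition.

**Theorem 7.** *For every $K\ge2$ there are constants $c,C>0$, depending only on $K$, with the following property. Suppose that $\sigma=0$, $m\le K$, $\theta\ge1/K$, $\max_ix_i^0\le K$, and*
$$\gamma:=m\,(d+1/N)\le c.$$
*Let $\xi\in\mathbb R^N$ satisfy $\bar\xi=1$ and, for all $i$,*
$$\xi_i\ge\frac1K,\qquad 0\le x_i^0-\xi_i\le\Big(1-\frac1K\Big)\theta\,\xi_i^2.\tag{5}$$
*Then game (2) has a strict Nash equilibrium that settles at $(\xi,0)$ and has chattering extinction at a time $T\le C\gamma^{1/3}/\kappa$. All temperatures stay above the comfort limit.*

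**Remark 8.** Fix $d>0$ and $\nu\in(0,1)$, and take equal initial temperatures. For $K$ large enough and $N\le\nu N_c$, we have $\theta\ge1/K$, and (5) holds for all $\xi$ near $(1,\dots,1)$. Hence there is $m_0(d,\nu)>0$ such that, for $m\le m_0$ and all $N$ and $\delta$ with $N\le\nu N_c$, the game has an $(N-1)$-parameter family of strict equilibria with extinction. By Theorem 5.iii, there is no such equilibrium with nonnegative limiting temperatures when $N>N_c$.

The mean field steady state assigns heater $i$ the effort $x_i^0-\xi_i=d\,\xi_i$, proportional to its distance from the comfort limit. Condition (5) imposes no such rule, and allows some heaters to contribute nothing in the long run.

**Remark 9.** The cooperative problem is raised in the conclusion of [11]. Let $\sigma=0$ and let all $x_i^0$ be equal. Since $Q$ depends only on $\bar u$, Jensen's inequality shows that $\sum_iJ_i$ is minimal exactly when all heaters use one control that is optimal for (2) with $N=1$. Whenever Theorem 7 applies with $N=1$, the cooperative solution is therefore unique and has chattering extinction.

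## 5. NUMERICAL ILLUSTRATION

We evaluate our formulas for the infinite horizon game with the data of [11, Section 5]. In the original units, $a=0.27/0.57$, $b=1/0.57$, $\delta=0.001$, $q^{x_0}=200$, $r=10$, $\mu=1484$ and $(z,y,\bar x^0)=(17,20,21)$. This gives
$$q^*\approx66.9,\qquad d=\tfrac13,\qquad m\approx2.82,\qquad N_c\approx3.33\times10^4.$$

By Theorem 3.ii, a positive limiting integrator with expectation within 10% of the mean field value requires more than 330,000 heaters. The pool simulated in [11] has $N=200$, so that $\theta\approx55.4$.

*With noise*, suppose that an equilibrium of this pool settles with a root mean square distance to the target of at most $1^\circ$C. Then $V\le1/9$, and Theorem 3.iii gives $\mathbb P(Q_\infty\le0)\ge0.44$.

*Without noise*, the last statement of Theorem 5 applies for every $N<N_c$. Every equilibrium that settles therefore has chattering extinction. For $N=200$ and equal initial temperatures, Proposition 6 gives, among others, the following strict equilibria of the restarted game, both at zero pressure.

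- All heaters stay at $20^\circ$C. Each pays one quarter of the mean field steady state running cost.
- A group of 57 heaters stays at about $17.5^\circ$C, while the other 143 stay at $21^\circ$C.

For these data $\gamma\approx0.95$, and we do not claim that the smallness condition of Theorem 7 is met.

## 6. CONCLUDING REMARKS

Under integral control, the weight of one load is measured by $N_c/N$, which is proportional to the gain and to the load's horizon. Above $N_c$, a positive steady state pressure is reduced by at least this fraction. Below $N_c$ and without noise, equilibria that settle with a nonnegative integrator meet the target in finite time and switch the pressure off. The pressure then no longer determines who contributes. A designer who wants the proportional sharing of the mean field solution needs $N\delta q^*\gg\mu(y-z)$.

We have proved existence from the original initial condition only under the hypotheses of Theorem 7. We have not established it at large gain, with a positive limiting pressure, or with noise. Equilibria that do not settle, feedback equilibria and pools with several heater types are also left open.

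## Appendix A. Preliminary results

In this appendix $K\ge1$, $m,\delta\in(0,K]$ and $\kappa>0$ are arbitrary, and $C$ denotes constants depending only on $K$. Let $I=[0,L]$, or $I=[0,\infty)$ if $L=\infty$. We consider $S\in C^3(I)$ and a Lipschitz function $p$ such that
$$S'''-\delta S''=S'+m|S|(1+S')+p,\tag{A.1}$$
$$|p'|\le K\kappa,\qquad Sp'\le-\kappa|S|/K\quad\text{a.e.},\tag{A.2}$$
$$S(L)=S'(L)=0\ \text{ if }L<\infty,\qquad (S,S',S'',p)(t)\to0\ \text{ if }L=\infty.\tag{A.3}$$
Write $Q=mS$ and define
$$\mathcal E=Sp-S'S''+\frac\delta2S'^2+\frac m2S|S|,\qquad \mathcal E_0=\mathcal E(0).$$
Differentiating and using (A.1) and (A.2) gives
$$\mathcal D:=-\mathcal E'=S''^2+(1+|Q|)S'^2-Sp'\ \ge\ S''^2+S'^2+\frac\kappa K|S|.\tag{A.4}$$
By (A.3), $\mathcal E(t)=\int_t^L\mathcal D$. So $\mathcal E$ is nonnegative and nonincreasing, and $S$ vanishes wherever $\mathcal E$ does. Moreover,
$$S'(t)^2=-2\int_t^LS'S''\le\mathcal E(t).\tag{A.5}$$

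**Lemma 10.** *Let $\tau(\mathcal E)=\max\{(\mathcal E/\kappa^2)^{1/5},(\mathcal E/\kappa^2)^{1/3}\}$. Under (A.1)–(A.3), the following statements hold, with $c_0,C,C_1>0$ depending only on $K$:*

*i. If $L\ge1$, $S(0)=0$, $S'(0)=d>0$ and $md\le c_0$, then $\mathcal E_0\le C(d^2+\kappa d)$.*

*ii. If $m\mathcal E_0\le1$, then $|Q|\le C\sqrt{m\mathcal E}$ on $I$.*

*iii. If $m\mathcal E_0\le1$ and $T_1:=C_1\big(\tau(\mathcal E_0)+\sqrt{m\mathcal E_0}/\kappa\big)\le L/2$, then $S(t)=0$ for $t\ge T_1$.*

**Proof.** We start with two estimates on a window $[t,t+\tau]\subset I$, writing $\mathcal E=\mathcal E(t)$. Let $\phi$ be a smooth probability density supported in the window, with $|\phi|\le C/\tau$ and $|\phi'|\le C/\tau^2$.

Integrate (A.1) against $\phi$ and use $\int\phi S'''=-\int\phi'S''$. On the window, $p$ differs from $\int\phi p$ by at most $K\kappa\tau$. The Cauchy–Schwarz inequality and (A.4) then give
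$$\sup|p|\le C\Big[\kappa\tau+(\tau^{-3/2}+\tau^{-1/2})\sqrt{\mathcal E}+\big(1+\tau^{-1/2}\sqrt{\mathcal E}\big)\sup|Q|\Big],\tag{A.6}$$
where the suprema are over the window. Similarly, $S'(t)$ differs from $\int\phi S'=-\int\phi'S$ by at most $\sqrt{\tau\mathcal E}$. Hence
$$|S'(t)|\le\frac{C\mathcal E}{\kappa\tau^2}+\sqrt{\tau\mathcal E}.\tag{A.7}$$

i) By (A.5), $|S'|\le\sqrt{\mathcal E_0}$ and $|S|\le\sqrt{\mathcal E_0}$ on $[0,1]$. Applying (A.6) on this window, and then (A.1), we obtain
$$|S''(0)|\le\int_0^1(|S''|+|S'''|)\le C(\kappa+\sqrt{\mathcal E_0}+m\mathcal E_0).$$
Therefore
$$\mathcal E_0=-dS''(0)+\frac\delta2d^2\le Cd\,(d+\kappa+\sqrt{\mathcal E_0})+Cmd\,\mathcal E_0.$$
For $c_0$ small the last term is absorbed, and Young's inequality gives the claim.

ii) Fix $t$ with $\mathcal E=\mathcal E(t)>0$, and let $\ell=S(t)^2/(4\mathcal E)$. If $\ell\le1$, then $Q(t)^2\le4Km\mathcal E$, as required.

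Suppose $\ell>1$. On $[t,t+\ell]\cap I$ we have $|S-S(t)|\le\sqrt{\ell\mathcal E}=|S(t)|/2$. So $S$ keeps its sign there, and $t+\ell<L$. Eliminating $p$ from the definition of the energy by (A.1) gives the identity of functions
$$\frac m2S|S|=G'-\mathcal E(\cdot)+\frac{3\delta}2S'^2,\qquad G=SS''-S'^2-\delta SS'-\frac12S^2-\frac m3|S|^3.$$
Choose $t_1$ in the first third and $t_2$ in the last third of $[t,t+\ell]$ such that $S'^2+S''^2\le3\mathcal E/\ell$ at both points. Since $S(t)^2=4\mathcal E\ell$ and $\ell>1$, we have $|G(t_j)|\le C\mathcal E\ell\,(1+|Q(t)|)$. Integrating the identity over $[t_1,t_2]$ yields
$$\frac m8S(t)^2\,\frac\ell3\le C\mathcal E\ell\,(1+|Q(t)|).$$
Thus $Q(t)^2\le Cm\mathcal E(1+|Q(t)|)$. As $m\mathcal E\le1$, this gives first $|Q(t)|\le C$, and then the claim.

iii) Take $C_1\ge1$ and suppose that $\mathcal E(T_1)>0$. For $t\le T_1$ put $\tau=\tau(\mathcal E(t))$, so that $t+\tau\le2T_1\le L$. By the definition of $\tau$,
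$$\sqrt{\mathcal E}\le\kappa\min(\tau^{5/2},\tau^{3/2}).$$
Together with (A.6), (A.7) and ii), this gives at time $t$
$$|p|+|Q|\le C(\kappa\tau+\sqrt{m\mathcal E}),\qquad |S'|\le C\sqrt{\tau\mathcal E}.$$
By (A.4), $|S|\le K\mathcal D/\kappa$ and $|S'|,|S''|\le\sqrt{\mathcal D}$ almost everywhere. Consequently,
$$\mathcal E\le|S|\,(|p|+|Q|)+|S'|\,(|S''|+\delta|S'|)\le C\Big(\tau+\frac{\sqrt{m\mathcal E}}\kappa\Big)\mathcal D+C\sqrt{\tau\mathcal E\mathcal D}.$$
Applying Young's inequality to the last term, we get
$$1\le-C\,\frac{\tau(\mathcal E)+\sqrt{m\mathcal E}/\kappa}{\mathcal E}\,\mathcal E'\quad\text{a.e. on }[0,T_1].$$
Since $\int_0^{\mathcal E_0}\tau(\mathcal E)\,\mathrm d\mathcal E/\mathcal E\le5\tau(\mathcal E_0)$, integration gives $T_1\le5C\big(\tau(\mathcal E_0)+\sqrt{m\mathcal E_0}/\kappa\big)$. Here $C$ does not depend on $C_1$, so choosing $C_1>5C$ gives a contradiction. ∎

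**Lemma 11.** *Let $S\in C^3$ and a Lipschitz function $p$ satisfy (A.1) and (A.2) near a time $T$. Suppose that $S$ vanishes to the right of $T$, but does not vanish identically on any left neighborhood of $T$. Then $S$ and $S'$ each take both signs in every left neighborhood of $T$.*

**Proof.** The vector $Y=(S,S',S'')$ and the function $p$ vanish at $T$. Suppose that $\varsigma S\ge0$ on a left neighborhood of $T$, where $\varsigma=\pm1$.

The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Hence $S'$, $S''$, $S'''$, then $p$, and then $p'$ vanish almost everywhere on $\{S=0\}$. On $\{S\ne0\}$ we have $\varsigma p'<0$ almost everywhere. So $\varsigma p$ is nonincreasing, and positive to the left of $T$.

Gronwall's inequality, applied backwards from $T$, gives
$$|Y(t)|=O\Big(\int_t^T|p|\Big)=O\big((T-t)|p(t)|\big).$$
By (A.1), $S'''=p+O(|Y|)$, so $\varsigma S'''>0$ just before $T$. Three integrations backwards from $T$ give $\varsigma S<0$, a contradiction. Thus $S$ takes both signs. Since $S(T)=0$, so does $S'$. ∎

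## Appendix B. Proofs of the steady state theorems

**Proof of Lemma 2.** We drop the index $i$. Let $v\in C_c^\infty(0,\infty)$ and $w(t)=\kappa\int_0^tv$. Adding $\epsilon(v'+av)$ to the control adds $\epsilon v$ to $x$ and $\epsilon w$ to $Q$. We have $\mathbb Eu=X'+a(X-x^0)$ and $k+a(a+\delta)=1$. After an integration by parts, the right derivative of $J$ at $\epsilon=0$ is therefore $\Lambda(v)+\int|w|\,\mathrm d\rho$, where
$$\Lambda(v)=\int_0^\infty e^{-\delta t}\Big(X'v'+\big(X-x^0+\mathbb E[|Q|x]\big)v+\tfrac12\mathbb E\big[(1_{Q>0}-1_{Q<0})x^2\big]w\Big)\mathrm dt$$
and $\mathrm d\rho=\frac12e^{-\delta t}1_{Q=0}\,x^2\,\mathrm dt\,\mathrm d\mathbb P$ is a finite measure.

Optimality against $\pm v$ gives $|\Lambda(v)|\le\|w\|_{L^1(\rho)}$. By the Hahn–Banach theorem, $\Lambda(v)=-\int sw\,\mathrm d\rho$ for some measurable $s$ on $\{Q=0\}$ with $|s|\le1$. Put $s=Q/|Q|$ elsewhere. Then
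$$\int_0^\infty e^{-\delta t}\Big(X'v'+\big(X-x^0+\mathbb E[|Q|x]\big)v+\tfrac12\mathbb E[sx^2]\,w\Big)\mathrm dt=0.\tag{B.1}$$
By Fubini's theorem the last term contributes $\int e^{-\delta t}Pv$. So (B.1) is the weak form of (3). The right-hand side of the differential equation in (3) is continuous, hence $X\in C^2$. ∎

**Proof of Theorem 3.** i) Let $\psi$ be bounded and continuous, with primitive $\Psi$. The function $\mathbb E\Psi(Q(t))$ is bounded, and its derivative converges to $m\,\mathbb E[\psi(Q_\infty)(\bar\xi-1)]$. This limit must be zero, which proves the first claim.

The map $(x,Q)\mapsto x^2\operatorname{sgn}_-Q$ is lower semicontinuous, and $x^2\operatorname{sgn}_+Q$ is upper semicontinuous. By the portmanteau theorem and uniform integrability, $\liminf P_i$ and $\limsup P_i$ lie between the outer members of (4).

Now integrate (3) against $\phi(\cdot-t)$, where $\phi$ is a smooth compactly supported probability density, and let $t\to\infty$. The left side tends to zero because $X_i$ converges. Hence
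$$\int\phi(\tau-t)P_i(\tau)\,\mathrm d\tau\to x_i^0-\mathbb E[(1+|Q_\infty|)\xi_i],\tag{B.2}$$
and (4) follows.

ii), iii) By i), the average over $i$ of the middle member of (4) is $d-\mathbb E|Q_\infty|$. Also, $\overline{\xi^2}=1+2(\bar\xi-1)+\overline{(\xi-1)^2}$. If $Q_\infty>0$ almost surely, we obtain $d-\mathbb EQ_\infty=\theta(1+V)$, which is ii). In general, the left inequality of (4) gives
$$d\ge\theta\,\big(\mathbb E\operatorname{sgn}_-Q_\infty-V\big)=\theta\,\big(1-2\mathbb P(Q_\infty\le0)-V\big),$$
which is iii). ∎

**Proof of Theorem 5.** i) By Theorem 3, $\bar\xi=1$ and $Q_\infty=0$. Put $S=Q/m$ and $p=\bar P-d$. Then $S'=\bar x-1$, and the average of (3) is (A.1). Moreover,
$$p'=\delta\big(d+p-\theta\,\overline{sx^2}\big).$$
The $x_i$ and $P_i$ are bounded, so $p$ is Lipschitz.

By (B.2), $\int\phi(\cdot-t)p\to0$ for every $\phi$ as above. Since $p$ is Lipschitz, $p\to0$. Thus $S'''-\delta S''\to0$. By the mean value theorem, $[t,t+1]$ contains a point where $S''=S'(t+1)-S'(t)$, and this quantity tends to zero. Gronwall's inequality then gives $S''\to0$. So (A.3) holds with $L=\infty$.

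Almost everywhere on $\{S\ne0\}$, all the $s_i$ equal $S/|S|$. As $\overline{x^2}\ge\bar x^2$,
$$Sp'\le\delta|S|\,\big(d+|p|-\theta(1+S')^2\big).$$
Since $\theta>d$, condition (A.2) holds for a suitable $K$ wherever $|p|$ and $|S'|$ are small enough.

We can therefore apply Lemma 10.iii on $[t_0,\infty)$, with $t_0$ so large that also $m\mathcal E(t_0)\le1$. It shows that $S$ vanishes eventually. Let $T$ be the first time after which $S\equiv0$. We have $T>0$ because $S'(0)=d>0$. Since $p(T)=S'(T)=0$, condition (A.2) holds near $T$, and Lemma 11 applies.

ii) Suppose that $Q_\infty<0$. Take $w\in C_c^\infty(0,\infty)$ and $v=w'/\kappa$, and perturb $x_i$ by $\epsilon v(\cdot-t_0)$. For $t_0$ large and $\epsilon$ small, the integrator stays negative on the support of the perturbation. The cost is then a polynomial in $\epsilon$, whose $\epsilon^2$ coefficient must be nonnegative. Multiplying this coefficient by $e^{\delta t_0}$ and letting $t_0\to\infty$ gives
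$$\int_0^\infty e^{-\delta t}\Big[\tfrac12v'^2+\tfrac12(1+|Q_\infty|)v^2-\xi_iwv\Big]\mathrm dt\ge0.$$
Choose $w=e^{\delta t/2}\chi(t/R)$ with $0\ne\chi\in C_c^\infty(0,\infty)$, divide by $R$, and let $R\to\infty$. The result is
$$\delta^2/4+1+|Q_\infty|\ge8\theta\xi_i.$$
By (4), $(1+|Q_\infty|)\xi_i=x_i^0+\theta\xi_i^2$, and in particular $\xi_i>0$. Multiplying the last inequality by $\xi_i$ thus gives $\delta^2\xi_i/4+x_i^0\ge7\theta\xi_i^2$. Averaging over $i$ yields $\delta^2/4+1+d\ge7\theta$, contrary to the hypothesis.

iii) Suppose that $Q_\infty=0$, and choose $i$ with $0\le\xi_i\le1$. By (4), $d\le x_i^0-\xi_i\le\theta\xi_i^2\le\theta$. Hence $N\le N_c$, a contradiction.

Finally, if $\theta>d$ and $6d\ge1+\delta^2/4$, the hypothesis of ii) holds, and i) applies. ∎

## Appendix C. Proof of the existence theorem

We first give a test of global optimality. It allows arbitrary initial values of $x_i$ and $Q$.

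**Lemma 12.** *Let $\sigma=0$ and fix the controls of the other heaters. Suppose that $x=x_i$ satisfies (3) with some $s\in\operatorname{Sgn}(Q)$, that $x'$ is bounded, and that $0\le x\le B$. Suppose also that, for some $L\ge0$, we have $Q\equiv Q_\infty\ge0$ and $s\ge0$ on $[L,\infty)$, and*
$$\omega:=\kappa\Big(3BL+\int_L^\infty t\,|x'(t)|\,\mathrm dt\Big)<1.$$
*Then the control generating $x$ is the unique best response.*

**Proof.** An admissible deviation changes $x$ to $x+v$ and $Q$ to $Q+w$, where $v(0)=0$ and $w=\kappa\int_0^tv$. Both $v$ and $v'$ belong to $L^2(e^{-2\delta t/3}\mathrm dt)$, so $v,w=O(e^{\delta t/3})$. This justifies the integrations by parts below, and shows that (B.1) holds for $v$. Write $\|v\|^2=\int_0^\infty e^{-\delta t}v^2\,\mathrm dt$. By the Cauchy–Schwarz inequality,
$$e^{-\delta t}w(t)^2\le\kappa^2\,t\,\|v\|^2.\tag{C.1}$$
Subtracting (B.1) from the change of cost gives
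$$\begin{aligned}
J(x+v)-J(x)&=\tfrac12\|v'\|^2+\tfrac12\|v\|^2+\int_0^\infty e^{-\delta t}R\,\mathrm dt,\\
R&=\tfrac12|Q+w|(x+v)^2-\tfrac12|Q|x^2-|Q|xv-\tfrac12swx^2.
\end{aligned}$$

On $[0,L]$ we use $|Q+w|-|Q|\ge sw$. It gives $R\ge(|Q+w|-|Q|)xv\ge-B|w||v|$. By (C.1),
$$\int_0^Le^{-\delta t}R\,\mathrm dt\ge-\kappa BL\|v\|^2.$$

On $[L,\infty)$ put $h(w)=(Q_\infty+w)^+-Q_\infty$. Then $|Q+w|\ge Q_\infty+h(w)\ge0$. Also $h(w)\ge sw$, since $s\in[0,1]$, with $s=1$ if $Q_\infty>0$. It follows that $R\ge h(w)xv$. The primitive $\Phi(w)=\int_0^wh$ satisfies $0\le\Phi(w)\le w^2/2$, and $\kappa h(w)v=(\Phi(w))'$. Hence
$$\begin{aligned}
\int_L^\infty e^{-\delta t}R\,\mathrm dt&\ge\frac1\kappa\Big[-e^{-\delta L}x(L)\Phi(w(L))+\int_L^\infty e^{-\delta t}(\delta x-x')\Phi(w)\,\mathrm dt\Big]\\
&\ge-\frac\kappa2\Big(BL+\int_L^\infty t|x'|\,\mathrm dt\Big)\|v\|^2,
\end{aligned}$$
where we used $x\ge0$ and (C.1). Altogether, $J(x+v)-J(x)\ge\frac12(1-\omega)\|v\|^2$. ∎

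**Proof of Proposition 6.** The constant trajectories satisfy (3) with $P_i=\theta s_i\xi_i^2$. Lemma 12 applies with $L=0$ and $\omega=0$. ∎

**Proof of Theorem 7.** We solve a truncated version of (3) on a finite interval, show that the truncation is inactive, and extend the solution. Constants depend only on $K$, and $c\le1$ is decreased as needed.

Put $d_i=x_i^0-\xi_i$, so that the $d_i$ have mean $d\le K$. Let $\lambda>0$ solve $\lambda^2+\delta\lambda=1$, and set
$$L=\gamma^{1/4}/\kappa.$$
Since $\kappa\le\gamma\le1$, we have $L\ge1$ and $\delta=\kappa/(2\theta)\le K$.

*Step 1: truncation.* Let $\hat P_i$ be the projection of $P_i$ on $[d_i-\eta,d_i+\eta]$, and $\hat x_i$ the projection of $x_i$ on $[\xi_i-\eta,x_i^0+\eta]$. By (5) and $\theta\ge1/K$, we can fix $\eta=\eta(K)\le1/(2K)$ such that
$$\frac{|\hat P_i|}\theta\le\Big(1-\frac1K\Big)\xi_i^2+K\eta\le\Big(1-\frac1{2K}\Big)\hat x_i^2.\tag{C.2}$$
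For $s\in\operatorname{Sgn}(S)$ define
$$f_i=\delta\hat P_i-\frac\kappa2s\hat x_i^2=\frac\kappa2\Big(\frac{\hat P_i}\theta-s\hat x_i^2\Big).$$
With $K_1=16K^3$, inequality (C.2) gives
$$|f_i|\le K_1\kappa,\qquad Sf_i\le-\kappa|S|/K_1.\tag{C.3}$$

*Step 2: a fixed point.* Let $U=(S,x,P)\in C^1[0,L]\times C[0,L]^N\times C[0,L]^N$. Define $\Gamma(U)$ as the set of triples $(\tilde S,\tilde x,\tilde P)$ which satisfy, for some measurable selection $s\in\operatorname{Sgn}(S)$,
$$\tilde P_i(t)=d_i-\int_t^Lf_i,$$
$$\begin{gathered}
\tilde x_i''-\delta\tilde x_i'=(1+m|S|)\tilde x_i-x_i^0+\hat P_i,\\
\tilde x_i(0)=x_i^0,\qquad \tilde x_i'(L)=-\lambda(\tilde x_i(L)-\xi_i),
\end{gathered}\tag{C.4}$$
$$\begin{gathered}
\big[\tilde S'''-\delta\tilde S''-\tilde S'-m|S|(1+S')\big]'=\bar f,\\
\tilde S(0)=\tilde S(L)=\tilde S'(L)=0,\qquad\tilde S'(0)=d.
\end{gathered}\tag{C.5}$$

The linear problem (C.4) is uniquely solvable by the maximum principle. Its condition at $L$ excludes a positive maximum or a negative minimum of $\tilde x_i-\xi_i$ there. The same principle therefore gives
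$$\xi_i-\zeta\le\tilde x_i\le x_i^0+\zeta,\qquad\zeta=\sup_{[0,L]}\big(m|S|\xi_i+|\hat P_i-d_i|\big).\tag{C.6}$$
Problem (C.5) is a third order linear equation with one free constant and four boundary conditions. Multiplying its homogeneous version by $\tilde S$ and integrating gives $\int(\tilde S''^2+\tilde S'^2)=0$. So it has a unique solution, which lies in $C^3$.

The output depends affinely on $s$, so $\Gamma$ has nonempty convex values. It maps bounded sets to sets bounded in $C^3\times(C^2)^N\times\mathrm{Lip}^N$, which are relatively compact. Its graph is closed: if $S_n\to S$ uniformly, every weak* limit of selections of $\operatorname{Sgn}(S_n)$ is a selection of $\operatorname{Sgn}(S)$.

By the Leray–Schauder alternative for set-valued maps [6], a map on a Banach space with these properties has a fixed point, provided that the solutions of $U\in\beta\Gamma(U)$, $0<\beta<1$, form a bounded set. For such a solution, (C.3) and (C.5) show that $S$ satisfies (A.1)–(A.3) with $(K_1,\beta m,\beta\kappa)$ in place of $(K,m,\kappa)$, with $p'=\beta\bar f$ and $S'(0)=\beta d$. Since $md\le c$, Lemma 10.i and (A.5) bound $S$ in $C^1$, uniformly in $\beta$. Then (C.3) and (C.6) bound $P$ and $x$. Hence $\Gamma$ has a fixed point $(S,x,P)$.

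*Step 3: extinction.* Define $p$ by (A.1), so that $p'=\bar f$. Lemma 10.i gives $\mathcal E_0\le Cd\le C$ and $m\mathcal E_0\le C\gamma\le1$. Therefore
$$\kappa T_1\le C\big(\kappa^{3/5}+\kappa^{1/3}+\gamma^{1/2}\big)\le C\gamma^{1/3}\le\kappa L/2.$$
By Lemma 10.ii and iii, $m|S|\le C\gamma^{1/2}$ on $[0,L]$, and $S=0$ on $[T_1,L]$.

*Step 4: removing the truncation.* By (C.3), $|P_i-d_i|\le K_1\gamma^{1/4}$. So $\zeta\le C\gamma^{1/4}$ in (C.6). For $c$ small, both bounds are below $\eta$, and thus $\hat P_i=P_i$ and $\hat x_i=x_i$.

The functions $p$ and $\bar P-d$ have the same derivative and vanish at $L$, so they are equal. It follows that $\bar x$ and $1+S'$ both solve the average of (C.4). By uniqueness, $\bar x=1+S'$. Hence $Q=mS$ is the integrator generated by the $x_i$.

*Step 5: extension and optimality.* On $[0,L]$ put $s_i=s$. For $t>L$ put
$$Q=0,\qquad P_i=d_i,\qquad x_i=\xi_i+(x_i(L)-\xi_i)e^{-\lambda(t-L)},\qquad s_i=\frac{d_i}{\theta x_i^2}.$$
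There $\bar x=1$ and $x_i\in[\xi_i-\eta,x_i^0+\eta]$, so $s_i\in[0,1]$ by (C.2). The functions $x_i$ are $C^1$ across $L$, and on the whole half-line
$$x_i''-\delta x_i'=(1+|Q|)x_i-x_i^0+P_i,\qquad P_i'=\delta P_i-\frac\kappa2s_ix_i^2\quad\text{a.e.}$$
As $P_i$ is bounded, these equations are equivalent to (3). The controls $u_i=x_i'+a(x_i-x_i^0)$ are bounded, hence admissible, and $0<x_i\le B:=K+1$.

Finally, $\int_L^\infty t|x_i'|\,\mathrm dt\le B(L+1/\lambda)$ and $1/\lambda=\lambda+\delta\le1+K$. So $\omega\le C\gamma^{1/4}<1$, and Lemma 12 shows that the profile is a strict Nash equilibrium. It settles at $(\xi,0)$ by construction. The first time $T$ after which $S\equiv0$ satisfies $0<T\le T_1\le C\gamma^{1/3}/\kappa$, and Lemma 11 gives the chattering. ∎
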